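# THE ALGEBRAIC UNIVERSALITY OF IDEAL CHEMICAL EQUILIBRIUM, WITH APPLICATIONS TO GOALING

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how an equilibrium concentration in a single ideal phase can depend on the feed. Chemical formulas are integral, and the number of species is finite but unrestricted.

A positive function on $(0,1)$ with supremum less than one is exactly a titration curve if, and only if, it is algebraic and analytic and has bounded slope. For blends of several stocks, each able to yield every species, the possible mole fractions below one are exactly the positive algebraic functions that are analytic on the closed simplex. If stocks may be mixtures and a constant factor is disregarded, molecules of three atoms give all the latter functions, and molecules of two atoms give the rational ones. Dimerization networks consequently approximate every positive continuous function on a box of positive inputs, up to scale.

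Reaching a prescribed concentration of one species by adding another is shown to be NP-hard. When the number of stocks is part of the input, the problem is complete for the existential theory of the reals, even for molecules of two atoms.

## CHAPTER 1

### INTRODUCTION

When the feed of an ideal system is known, its equilibrium can be found by convex programming. Often the question is the reverse: a concentration is prescribed, and the feed is wanted. This is the *goaling* problem of DeHaven [6] and Lidor [15, Section 6.4]. Lidor reduced it to a single equilibrium problem when the species added is the one whose concentration is prescribed. He left open the case of two different species, and he also posed the wider problem of choosing a best feed.

Behind these problems lies a basic question. Which functions can describe the dependence of an equilibrium concentration on the feed? One might expect convexity to restrict them severely. We show that, apart from algebraicity and smoothness, there is essentially no restriction.

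The closest earlier results concern networks driven by irreversible reactions. Buisman et al. [4] computed algebraic functions with their steady states, and Hemery and Fages [10] characterized the functions so obtained. There a catalyst can act without being affected. At equilibrium, a species that responds to another also draws on its mass balance, and the main difficulty is to cancel this effect exactly.

For equilibrium systems, Parres-Gold et al. [17] found a wide range of responses in numerical studies of dimerization networks, and Akef et al. [2] study limits on amplification. For linear programs, which are the limits of zero temperature, there are universality theorems by De Loera and Onn [7] and Hempel et al. [11], and hardness results for parametric flows by Disser and Skutella [8]. Coons and Sullivant [5] determined the two-way tables whose scaling is rational in all the marginals. We know of no earlier exact characterization of equilibrium responses. Our theorems are analogous to Kempe's theorem on linkages, in the form proved by Kapovich and Millson [12].

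Chapter 2 formulates the problem. Chapter 3 develops a calculus for inserting a species with a prescribed concentration without disturbing any mass balance. Chapter 4 contains the main results. Theorem 4.2 characterizes the responses to canonical stocks, and Theorem 4.3 characterizes the positive titration curves that stay away from one.

Chapter 5 treats molecules of two and three atoms, allowing a constant factor. Chapter 6 applies the calculus to Lidor's problems. Throughout, we are free to choose formulas and equilibrium constants, and we do not claim that known substances have them.

## CHAPTER 2

### FORMULATION AND BASIC CONCEPTS

#### 2.1 Notation

Let $\Delta=\{t\in\mathbb R^n \mid t\ge0,\ \sum t_k=1\}$, with $n\ge 2$, and let $\Delta^\circ$ be its relative interior.

A function is *Nash on* $\Delta$ if it extends to a real analytic, algebraic function on a convex neighborhood of $\Delta$ in the plane $\sum t_k=1$. It is *regular* if it is a quotient of polynomials whose denominator is positive on $\Delta$. We call such functions *positive* when they are positive on all of $\Delta$.

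Equations are numbered within sections. Equation (2.2.1) is equation (1) of Section 2.2.

#### 2.2 The Chemical System

A *system* is a single ideal phase with finitely many species $S_j$. Each species has a constant $K_j>0$ and a formula vector $A_j$. The latter is a nonzero vector of nonnegative integers $a_{ij}$ that counts the subspecies (atoms) of $S_j$. Isomers are allowed.

The amount of $S_j$ is $x_j$, the total is $\bar x=\sum x_j$, and the mole fraction is $\hat x_j=x_j/\bar x$. The equilibrium solves

**Problem CPI**

$$\text{Minimize } F(x)=\sum_j x_j\log(\hat x_j/K_j)\qquad\text{subject to } Ax=b,\quad x\ge0 .$$

A *feed* is a nonzero $b$ for which CPI is feasible. It is *canonical* if some feasible $x$ is positive. We use two standard facts [18], [15, Chapter 5 and Section 6.1].

(i) Every feed has a unique equilibrium. Deleting the species that vanish in all feasible compositions makes the feed canonical.

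(ii) For a canonical feed the equilibrium is positive. A positive feasible $x$ is the equilibrium if, and only if, there are numbers $u_i>0$ with

$$\hat x_j=K_j\prod_i u_i^{a_{ij}}\qquad\text{for all } j. \tag{1}$$

**Proposition 2.1:** The equilibrium is an analytic, algebraic function of the canonical feed.

**Proof:** The canonical feeds form an open convex subset of the range of $A$. The Hessian of $F$ at $x>0$ is positive semidefinite, with null space spanned by $x$. Since $Ax\ne0$, it is positive definite on $\ker A$, and the implicit function theorem gives analyticity. The graph is semialgebraic by (1) and the Tarski–Seidenberg theorem. □

#### 2.3 Blends and Titrations

Fix feeds $b^1,\dots,b^n$, called *stocks*. For $t\in\Delta$ their *blend* is $\sum t_kb^k$. The *response* of $S_r$ is its equilibrium mole fraction as a function of $t$. A stock is *pure* if it is the formula vector of one species.

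Adding $\alpha$ moles of $S_s$ to a feed $b$ gives the same mole fractions as the blend

$$(1-t)b+tA_s,\qquad t=\alpha/(1+\alpha).$$

The response of a species to this blend, for $0<t<1$, is a *titration curve*. Neither $b$ nor $A_s$ is required to be canonical.

## CHAPTER 3

### A CALCULUS OF MASS BALANCES

We first prescribe the amounts of the species, as functions of a point $p\in\Delta^\circ$. The formulas are then read off from the multiplicative relations among these functions.

#### 3.1 Lists and Characters

Let $\mathcal G$ be the multiplicative group of positive functions on $\Delta^\circ$. A *character* is a map $\chi:\mathcal G\to\mathbb R$ that vanishes on constants and satisfies $\chi(xy)=\chi(x)+\chi(y)$.

A *list* $X$ is a finite family of members of $\mathcal G$, with repetitions allowed. We write $(x)$ for a list with one member and $X+Y$ for concatenation. For $g\in\mathcal G$, the list $gX$ is obtained by multiplying each member by $g$. The *total* and the *contents* of $X$ are the functions

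$$|X|=\sum_{x\in X}x,\qquad \chi[X]=\sum_{x\in X}\chi(x)\,x .$$

The content is a formal entropy, of the kind considered by Kontsevich [13].

Write $X\sim Y$ if $|X|=|Y|$ and $\chi[X]=\chi[Y]$ for every $\chi$. Write $X\preceq Y$ if $X+Z\sim Y$ for some list $Z$, possibly empty.

Both relations are transitive. They may be added, and a common list may be cancelled. They may also be multiplied by any $g\in\mathcal G$, since $\chi[gX]=g\chi[X]+\chi(g)g|X|$. For positive constants, $aX+bX\sim(a+b)X$.

**Lemma 3.1:** Let $X=(x_j)$ be a list with $|X|=1$, and let $g_1,\dots,g_n$ be members of it. There is a system, with one species for each member, that has the following property. If $p\in\Delta^\circ$ and $t\in\Delta$ satisfy

$$\chi[X](p)=\sum_k t_k\,\chi(g_k)\qquad\text{for all }\chi, \tag{1}$$

then $(x_j(p))$ is the equilibrium for the blend $t$ of the pure stocks belonging to $g_1,\dots,g_n$.

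**Proof:** Modulo constants, the $x_j$ generate a finitely generated abelian group without torsion. Let $u_1,\dots,u_m$ represent a basis. The coordinate maps extend to characters $\chi_i$, because $\mathbb R$ is divisible. Thus, with positive constants $K_j$,

$$x_j=K_j\prod_{i=1}^m u_i^{\chi_i(x_j)} . \tag{2}$$

Put $a_{0j}=1$ and $a_{ij}=\chi_i(x_j)+N$, where the integer $N$ makes all entries nonnegative. With $u_0=\prod_{i\ge1}u_i^{-N}$, equation (2) is the equilibrium condition (2.2.1). The mass balances follow from $|X|=1$ and (1). □

#### 3.2 The Exchange Identity

If $|X|=|Y|=s$, let $X*Y$ be the list of all $xy/s$ with $x\in X$ and $y\in Y$. Its total is again $s$.

**Lemma 3.2:** $(s)+X*Y\sim X+Y$.

**Proof:** Both totals are $2s$. The content of the left side is

$$\chi(s)s+\sum_{x,y}\big(\chi(x)+\chi(y)-\chi(s)\big)\frac{xy}{s}=\chi[X]+\chi[Y].\qquad\square$$

Taking $Y=X$ gives a rule for sums:

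$$(|X|)\preceq2X . \tag{1}$$

For lists of total one, induction gives a rule for products:

$$X_1*\cdots*X_k\preceq X_1+\cdots+X_k,\qquad \chi[X_1*\cdots*X_k]=\sum_i\chi[X_i]. \tag{2}$$

In this case $X^k$ denotes the product of $k$ copies of $X$.

#### 3.3 Rational Functions

Let $P=(p_1,\dots,p_n)$. A function $x\in\mathcal G$ is *attainable* if $(x)\preceq\lambda P$ for some constant $\lambda>0$.

A set $\mathcal S\subseteq\mathcal G$ is *closed under exchange* if it has two properties.

(i) It contains $p_1,\dots,p_n$ and the positive constant multiples of its members.

(ii) If $X$ and $Y$ are lists of members of $\mathcal S$ with the same total $s$, then $s$ and the members of $X*Y$ belong to $\mathcal S$.

The attainable functions form such a set, by Lemma 3.2.

**Proposition 3.3:** A set closed under exchange contains every positive regular function.

**Proof:** The set is closed under sums. By induction it contains the members of $P^k$, which are the monomials of degree $k$.

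Pólya's theorem [9, Theorem 56] states that a form positive on $\Delta$ has positive coefficients after multiplication by a sufficiently high power of $\sum p_i$. Hence the set contains all positive polynomials.

Let $g$ and $h$ be positive polynomials. For small $\delta>0$, the lists $(\delta g,\ h-\delta g)$ and $(\delta,\ h-\delta)$ consist of positive polynomials. Their product contains $\delta^2g/h$. □

#### 3.4 Algebraic Functions

Exchange alone never leaves the rational functions. To go further, we bound an irrational list by a rational one plus a small multiple of itself, and then cancel. Both Pólya's theorem and recursion were used by Mossel and Peres [16] to simulate one biased coin by another, and their work suggested this approach.

**Theorem 3.4:** Every positive Nash function $f$ on $\Delta$ is attainable.

**Proof:** We use the theorem of Artin and Mazur [3, Theorem 8.4.4] in the following form. There are Nash functions $y=(y_1,\dots,y_d)$ on $\Delta$, with $y_1=f$, and a vector of polynomials $\Phi(p,y)$ that vanishes on the graph of $y$, such that $\partial\Phi/\partial y$ has rank $d$ along that graph. Let $D\ge2$ bound the degree of $\Phi$.

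For small $\varepsilon>0$, choose polynomials $y^0_l$ within $\varepsilon/4$ of $y_l$ on $\Delta$. Put

$$v_l=(y_l-y_l^0)/\varepsilon,\qquad w_l=\tfrac12+v_l\in[\tfrac14,\tfrac34].$$

Expansion about $y^0$ gives

$$0=\Phi(p,y^0)+\varepsilon Jv+\varepsilon^2R(v),\qquad J=\frac{\partial\Phi}{\partial y}(p,y^0).$$

Here $R$ is a polynomial in $v$ of degree at most $D$. Its coefficients, and the entries of $(J'J)^{-1}J'$, are regular functions of $p$. By compactness they are bounded on $\Delta$ independently of $\varepsilon$. Multiplying by this left inverse of $J$, we obtain

$$w_l=a_l+\varepsilon\, r_l(w). \tag{1}$$

The function $a_l$ is regular. The polynomial $r_l$ has degree at most $D$, and its coefficients are regular and bounded independently of $\varepsilon$.

Let $W_l=(w_l,1-w_l)$ and $W=W_1+\cdots+W_d$. Let $\Pi=W_1^D*\cdots*W_d^D$, so that $|\Pi|=1$ and $\Pi\preceq DW$. As polynomials in $w$, the $2^{Dd}$ members of $\Pi$ span all polynomials of degree at most $D$. Therefore

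$$r_l=\sum_{\pi\in\Pi}b_{l\pi}\,\pi,\qquad |b_{l\pi}|<B,$$

where the $b_{l\pi}$ are regular and $B$ is independent of $\varepsilon$. Equation (1) becomes

$$w_l=(a_l-\varepsilon B)+\sum_\pi\varepsilon(B+b_{l\pi})\pi,$$
$$1-w_l=(1-a_l-\varepsilon B)+\sum_\pi\varepsilon(B-b_{l\pi})\pi .$$

Since $|a_l-w_l|<\varepsilon B$, all terms on the right are positive when $\varepsilon B<1/8$. Let $Y$ list these terms for all $l$. By (3.2.1), $W\preceq2Y$.

For each $l$ and $\pi$, let

$$V_{l\pi}=\Big(\frac{B+b_{l\pi}}{2B},\ \frac{B-b_{l\pi}}{2B}\Big).$$

The two terms $\varepsilon(B\pm b_{l\pi})\pi$ occur in the list

$$2B\varepsilon\,(V_{l\pi}*\Pi)\ \preceq\ 2B\varepsilon\,(V_{l\pi}+DW).$$

Summing over $l$ and $\pi$ gives

$$W\preceq Q+C\varepsilon W,\qquad C=4BDd\,2^{Dd},$$

where $Q$ is a list of positive regular functions. The constant $C$ does not depend on $\varepsilon$.

Now fix $\varepsilon$ so small that also $C\varepsilon<1$ and $\varepsilon<\min f$. Cancellation gives $(1-C\varepsilon)W\preceq Q$. By Proposition 3.3, $w_1$ is attainable. Finally, $f$ is the sum of $\varepsilon w_1$ and the positive polynomial $y_1^0-\varepsilon/2$. □

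## CHAPTER 4

### CHARACTERIZATION OF RESPONSES

#### 4.1 Completing a List

An attainable function may belong to a list with a very large total. To make the function a mole fraction, we reduce the total of the accompanying species while keeping their contents.

**Lemma 4.1:** Let $B$ and $E$ be lists with $|B|=1$ and $E\preceq\lambda B$. Suppose $|E|$ is a constant less than one. For every sufficiently large integer $M$ there is a list $X$, containing $E$ and a positive constant multiple of $B^M$, such that

$$|X|=1,\qquad \chi[X]=M\chi[B]\quad\text{for all }\chi .$$

**Proof:** We may take $\lambda>1$. Write $E+Z\sim\lambda B$. Then $C=|Z|$ is a positive constant. By (3.2.2), the list

$$Z'=(C/N)\,(Z/C)^N$$

has the same contents as $Z$, and its total is $C/N$.

Choose $N$ so that $\gamma=1-|E|-C/N$ is positive. Since $\gamma<1$, we have $(M-\lambda)/\gamma>M$ for large $M$. Take an integer $M'>(M-\lambda)/\gamma$. There are then $\alpha,\beta>0$ with

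$$\alpha+\beta=\gamma,\qquad \alpha M+\beta M'=M-\lambda .$$

The list $X=E+Z'+\alpha B^M+\beta B^{M'}$ has the required properties. □

#### 4.2 Blends of Canonical Stocks

For rational $\delta>0$, define

$$p_i(t)=\frac{t_i+\delta}{1+n\delta}. \tag{1}$$

This maps $\Delta$ into $\Delta^\circ$. If $\delta$ is small, a positive Nash function of $t\in\Delta$ extends to a positive Nash function of $p\in\Delta$. The same holds for regular functions.

**Theorem 4.2:** Let $f_1,\dots,f_h$ be positive functions on $\Delta$ whose sum is everywhere less than one. The following are equivalent.

(i) The functions are Nash on $\Delta$.

(ii) They are the responses of $h$ species of some system to $n$ canonical stocks.

(iii) They are such responses to $n$ stocks that are both canonical and pure.

**Proof:** Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 2.1.

Assume (i). Choose $\eta>0$ so that $f_0=1-\eta-\sum f_i$ is positive, and pass to the variable $p$ of (1). By Theorem 3.4, the list $E=(f_0,\dots,f_h)$ satisfies $E\preceq\lambda P$ for some $\lambda$.

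Let $e_k$ be the vertices of $\Delta$. Apply Lemma 4.1 with $B=P$, choosing $M$ so that all the numbers $Mp_i(e_k)$ are integers. The resulting list $X$ contains a constant multiple $g_k$ of the monomial $\prod_i p_i^{Mp_i(e_k)}$, which has degree $M$. Since $p(t)=\sum t_k\,p(e_k)$,

$$\chi[X](p(t))=M\sum_i p_i(t)\chi(p_i)=\sum_k t_k\chi(g_k).$$

Lemma 3.1 supplies the system. Its stocks are canonical because all members of $X$ are positive at $p(e_k)$. □

#### 4.3 Titration Curves

In an ordinary titration some species vanish at the ends, and fractional powers can appear. The next theorem makes no assumption about the ends.

**Theorem 4.3:** Let $\varphi$ be a positive function on $(0,1)$ with $\sup\varphi<1$. Then $\varphi$ is a titration curve if, and only if, it is real analytic and algebraic and $\varphi'$ is bounded. The initial feed can be taken pure.

**Proof:** *Necessity.* The blends with $0<t<1$ all admit the same species. After the other species are deleted, Proposition 2.1 shows that $\varphi$ is analytic and algebraic. It therefore has a convergent Puiseux expansion at each end. It suffices to show that $\varphi(t)$ is a constant plus $O(t)$ as $t\to0$; the same argument applies at the other end.

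Let $J$ index the columns of $A$ that lie in the smallest face of their cone containing $b$. Then $b$ is canonical for $A_J$. There is a linear form that vanishes on this face and is positive on the other columns. Applying it to the mass balances gives $x_j=O(t)$ for $j\notin J$.

Hold these amounts fixed, and let $e=O(t)$ be their sum. The remaining amounts uniquely minimize the convex function

$$\sum_{j\in J}x_j\log(x_j/K_j)-(\bar x_J+e)\log(\bar x_J+e)$$

subject to $A_Jx_J=b'$, where $b'=b+O(t)$. At $(b',e)=(b,0)$ this minimum is nondegenerate, as in Proposition 2.1. The implicit function theorem gives $x_J=x_J(0)+O(t)$, as required.

*Sufficiency.* Choose $k$ so that the expansions of $\varphi$ are in powers of $t^{1/k}$ and $(1-t)^{1/k}$. Take $P=(p,q)$ with $q=1-p$, and put

$$N=2k+1,\qquad \sigma=q^N+p^kq^k+p^N,$$
$$e_0=q^N/\sigma,\qquad e_1=p^N/\sigma,\qquad \rho=p^kq^k/\sigma .$$

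The list $B=(e_0,\ \rho q,\ \rho p,\ e_1)$ has total one. Its members are $p^jq^{N-j}/\sigma$ for $j=0,k,k+1,N$.

Let $t(p)$ be the mean of $j/N$ under these four weights. Then

$$\chi[B]=(1-t)\chi(e_0)+t\chi(e_1). \tag{1}$$

The derivative of $Nt$ with respect to $\log(p/q)$ is the variance of $j$. Thus $t(p)$ maps $(0,1)$ increasingly onto itself. Near the respective ends, $t/p^k$ and $(1-t)/q^k$ are positive and analytic.

Choose $\eta>0$ with $\sup\varphi<1-\eta$. Let $g$ be either $\varphi(t(p))$ or $1-\eta-\varphi(t(p))$. Then $g$ is Nash on $[0,1]$ and positive inside. Since $\varphi'$ is bounded,

$$g=g(0)+O(p^k)\ \text{ at } 0,\qquad g=g(1)+O(q^k)\ \text{ at }1 .$$

We claim that $(g)\preceq\lambda B$ for some $\lambda$. Consider

$$g_m=g-g(0)e_0^m-g(1)e_1^m .$$

Near $0$ we have $e_0^m=1-mp^k+O(p^{k+1})$ and $e_1^m=O(p^{Nm})$. If $g(0)>0$, the coefficient of $p^k$ in $g_m$ is positive for large $m$. If $g(0)=0$, then $g_m$ has the same leading term as $g$ for large $m$. The end $p=1$ is treated alike.

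Hence some $g_m$ is positive near both ends. The sequence $g_m$ increases to $g$, uniformly on compact subsets of $(0,1)$. For large $m$, therefore, $g_m>0$ on all of $(0,1)$.

This function vanishes to order at least $k$ at each end. We can write it as

$$g_m=\rho\,p^aq^bh,$$

with integers $a,b\ge0$ and a positive Nash function $h$ on $[0,1]$. For small $c>0$, the function $c\,p^aq^bh$ is a member of $P^{a+b}*(ch,1-ch)$, where $P^0=(1)$. By (3.2.2) and Theorem 3.4, $(p^aq^bh)\preceq\lambda'P$ for some $\lambda'$. Multiplication by $\rho$ gives

$$(g_m)\preceq\lambda'\rho P\preceq\lambda'B .$$

The functions $e_0^m$ and $e_1^m$ are members of $B^m\preceq mB$. The rule for sums (3.2.1) now proves the claim.

Apply Lemma 4.1 to $E=(\varphi,\ 1-\eta-\varphi)$ and $B$. The resulting list $X$ contains constant multiples of $e_0^M$ and $e_1^M$. By (1),

$$\chi[X]=(1-t)\chi(e_0^M)+t\chi(e_1^M).$$

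Lemma 3.1 supplies the system. The first of these two species is the initial feed, and the second is the titrant. □

## CHAPTER 5

### SYSTEMS OF SMALL MOLECULES

The molecules of Chapter 4 may be very large. We now bound their size. In exchange, we allow stocks that are mixtures and a constant factor in the response.

A system is *binary* if its subspecies fall into two classes and every species consists of one subspecies from each class. It is *ternary* if the same holds with three classes.

#### 5.1 Binary Systems

The species of a binary system without isomers are the nonzero positions of a matrix $K\ge0$. By (2.2.1), its equilibrium for a canonical feed is the matrix $(K_{ij}r_ic_j)$ whose row and column sums are prescribed by the feed. This is the scaling problem of Sinkhorn [19].

**Theorem 5.1:** Let $f$ be a positive regular function on $\Delta$. There is a binary system, with canonical stocks, in which $\bar x$ is the same for all blends and one species has amount exactly $f(t)$.

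**Proof:** Pass to the variable $p$ of (4.2.1). A *table* is a finite matrix $(K_{ij}r_ic_j)$, with constants $K_{ij}\ge0$ and factors $r_i,c_j\in\mathcal G$, whose row and column sums are affine in $p$. Let $\mathcal S$ be the set of nonzero entries of tables. We show that $\mathcal S$ is closed under exchange.

Property (i) follows from tables with one entry and from scaling. For (ii), let $X=(x_i)$ and $Y=(y_k)$ be lists of members of $\mathcal S$ with total $s$. Take a separate table for each member.

In any table we may multiply all row factors by a function and divide all column factors by it. We may also move a constant between a row of $K$ and its factor. Thus we can arrange that:

- the entry $x_i$ has constant $1$, row factor $x_i$ and column factor $1$;
- the entry $y_k$ has constant $1$, row factor $s$ and column factor $y_k/s$.

Place the tables along a block diagonal. Merge the columns of the $x_i$ into one by addition, which is possible because they have the same factor. Merge the rows of the $y_k$ in the same way. The result is a table.

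In the rows with factors $x_i,s$ and the columns with factors $y_k/s,1$, make the replacement

$$\begin{bmatrix}0&(x_i)\\ (y_k)&0\end{bmatrix}\ \longrightarrow\ \begin{bmatrix}(x_iy_k/s)&0\\0&s\end{bmatrix}.$$

Each new entry is the product of its row and column factors, and no row or column sum changes. This proves (ii).

By Proposition 3.3, $f$ is an entry of a table. Adjoin a diagonal block with one positive affine entry to make the total constant. The row and column sums at the points $p(e_k)$ are the required stocks. □

**Example 5.2:** Let $q=1-p$ and $s=p^2+q^2$. The construction gives the following system of 17 species, with every constant equal to one. The row and column factors are shown at the left and at the top.

| | $1$ | $q/p$ | $p/q$ | $p^2/s$ | $q^2/s$ | $pq/s$ | $pq/s$ | Sum |
|---|---|---|---|---|---|---|---|---|
| $s$ | $s$ | | | | | $pq$ | $pq$ | $1$ |
| $pq$ | $pq$ | $q^2$ | | | | | | $q$ |
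| $pq$ | $pq$ | | $p^2$ | | | | | $p$ |
| $p^2$ | | $pq$ | | $p^4/s$ | $p^2q^2/s$ | | | $p$ |
| $q^2$ | | | $pq$ | $p^2q^2/s$ | $q^4/s$ | | | $q$ |
| $qs/p$ | | | | $pq$ | | $q^2$ | | $q$ |
| $ps/q$ | | | | | $pq$ | | $p^2$ | $p$ |
| Sum | $1$ | $q$ | $p$ | $p$ | $q$ | $q$ | $p$ | $4$ |

The feed is affine in $p$, and the first species has amount $p^2+q^2$.

#### 5.2 Ternary Systems

With a third subspecies, the formulas of Lemma 3.1 can be broken into pieces. The next lemma rests on a finite form of Kwapień's idea [14] of writing a variable with mean zero as a difference of two identically distributed ones.

**Lemma 5.3:** For finitely many $a_j\in\mathbb Z^m$ there are random vectors $\xi_j,\eta_j,\zeta_j$, each taking finitely many values in $\mathbb Z^m$, such that:

(i) $\xi_j+\eta_j+\zeta_j=a_j$;

(ii) $\Pr(\xi_j=v)=\theta_v(a_j)$, where the functions $\theta_v$ are affine and do not depend on $j$;

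(iii) the distributions of $\eta_j$ and $\zeta_j$ do not depend on $j$.

**Proof:** Let $Q_L=\{-L,\dots,L\}^m$. Put

$$\theta_v(a)=\frac1{(2L+1)^m}\Big(1+\frac{3\,v\cdot a}{L(L+1)}\Big)\quad\text{for } v\in Q_L,$$

and $\theta_v=0$ otherwise. For large $L$, every $a_j$ lies in $Q_L$, and $\theta_v(a_j)$ is a positive distribution on $Q_L$ with mean $a_j$. The distribution that (ii) requires of $a_j-\xi_j$ therefore has the form $\kappa\delta_0+(1-\kappa)\mu_j$. Here $\delta_0$ is the unit mass at zero, $\kappa\in(0,1)$ is common to all $j$, and $\mu_j$ has mean zero.

The distributions of mean zero on a finite set of lattice points form a rational polytope. A rational point of this polytope is the distribution of a uniformly chosen step in a closed walk. The beginning and end of such a step are identically distributed. Taking mixtures, we can write $\mu_j$ as the distribution of $V'-V$, where $V$ and $V'$ are identically distributed in a cube $Q_{R_0}$ common to all $j$.

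Add to both $V$ and $V'$ the same independent vector, uniform on $Q_R$. Their common distribution $\nu_j$ now lies in $Q_{R+R_0}$ and gives each point mass at most $(2R+1)^{-m}$. For large $R$, the uniform distribution on $Q_{R+R_0}$ exceeds $(1-\kappa)\nu_j$ by a nonnegative measure of mass $\kappa$.

With probability $\kappa$, replace $(V,V')$ by two equal vectors drawn from this remainder. Then $V$ and $V'$ are both uniform, and $V'-V$ has distribution $\kappa\delta_0+(1-\kappa)\mu_j$. Put $\eta_j=V'$, $\zeta_j=-V$ and $\xi_j=a_j-V'+V$. □

**Theorem 5.4:** Let $f$ be a positive Nash function on $\Delta$. There is a ternary system, with canonical stocks, in which $\bar x$ is the same for all blends and one species has amount exactly $f(t)$.

**Proof:** Pass to the variable $p$ of (4.2.1). By Theorem 3.4, $f$ belongs to a list $X\sim\lambda P$. Write its members as $x_j=K_ju^{a_j}$, where $a_j$ is the exponent vector in (3.1.2). For every affine function $\theta$, the sum $\sum_j\theta(a_j)x_j$ is a linear combination of the total and contents of $X$. It is therefore affine in $p$.

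Apply Lemma 5.3. Take three classes of subspecies, indexed by the possible values of $\xi$, $\eta$ and $\zeta$. For each $j$ and each triple of positive probability, form a species from the corresponding three subspecies. Give it the amount

$$\Pr\big((\xi_j,\eta_j,\zeta_j)=(v,v',v'')\big)\;K_j\,u^{v}u^{v'}u^{v''}.$$

These amounts have total $\lambda$ and satisfy (2.2.1). By Lemma 5.3, the amount of each subspecies has the form $\sum_j\theta(a_j)x_j$, so the feed is affine in $t$. One species has a constant multiple of $f$ as its amount. Scaling the stocks removes this constant. □

#### 5.3 Dimerization Networks

The networks of [17] are dilute solutions of monomers and dimers. Their equilibrium minimizes

$$G(x)=\sum_jx_j\big(\log(x_j/K_j)-1\big)$$

for given monomer totals. Every monomer occurs free, and each input is the total of a single monomer. Under these conditions we obtain approximation.

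**Theorem 5.5:** Let $f$ be positive and continuous on a box $Q=[\alpha_0,\alpha_1]^n$ with $\alpha_0>0$, and let $\varepsilon>0$. There is a dimerization network with $n$ input monomers and fixed totals for the others, together with a dimer $S_r$ and a constant $\kappa>0$, such that

$$|x_r/\kappa-f(\alpha)|<\varepsilon\qquad\text{for all input totals }\alpha\in Q.$$

**Proof:** Extend $f$ to a positive continuous function on a simplex containing $Q$. Approximate it within $\varepsilon/2$ by a positive polynomial $g$. Theorem 5.1 gives a binary system, the *core*, with a species of amount $g$. Since the feed fixes $\bar x$ in a binary system, $F$ and $G$ have the same minimizer there.

Let $\theta=\alpha/(2\alpha_1)$, and write the totals of the core as $\beta_i+\sum_l\gamma_{il}\theta_l$. Scale the core by a small $\kappa$, and adjoin isolated dimers with amounts proportional to the $\theta_l$. We can thus arrange that $\sum_i|\gamma_{il}|=2\alpha_1$ for every $l$.

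For each $\gamma_{il}\ne0$, join input monomer $l$ to core monomer $i$ by a path of new monomers, each with total $|\gamma_{il}|$. Consecutive monomers form a dimer with constant $|\gamma_{il}|$. The path has $2M$ dimers if $\gamma_{il}>0$, and $2M+1$ otherwise. Give monomer $i$ the fixed total $\beta_i+\sum_l\max(\gamma_{il},0)$.

First exclude free monomers. Starting from the input, the amounts on a path alternate between $|\gamma_{il}|y_{il}$ and $|\gamma_{il}|(1-y_{il})$ for some $y_{il}\in[0,1]$. The amount of monomer $i$ left for the core is $\beta_i+\sum_l\gamma_{il}y_{il}$. The balance of input $l$ reads

$$\sum_i|\gamma_{il}|(y_{il}-\theta_l)=0 . \tag{1}$$

In particular, $y_{il}=\theta_l$ gives a positive feasible composition.

Put $\psi(y)=y\log y+(1-y)\log(1-y)-1$. On the feasible set,

$$G=M\sum_{i,l}|\gamma_{il}|\,\psi(y_{il})+O(1),$$

uniformly in $M$ and $\alpha$. Compare the equilibrium with the composition having $y_{il}=\theta_l$. By (1) and $\psi''\ge4$,

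$$\sum_{i,l}|\gamma_{il}|(y_{il}-\theta_l)^2=O(1/M).$$

The core is in equilibrium for the feed left to it. By Proposition 2.1, $x_r\to\kappa g$ uniformly on $Q$. Fix a large $M$, and call this equilibrium $x^*(\alpha)$. It is continuous in $\alpha$.

Now admit all free monomers, with a common constant $K_0\to0$. The free energy is $G_0(x)+\log(1/K_0)\,m(x)$, where $m$ is the total of the free monomers and $G_0$ is continuous and independent of $K_0$. Comparison with $x^*(\alpha)$ shows that the equilibrium satisfies $m(x)\to0$ and $G_0(x)\le G_0(x^*(\alpha))$. By compactness and uniqueness, it tends to $x^*(\alpha)$ uniformly on $Q$. □

## CHAPTER 6

### THE COMPLEXITY OF GOALING

We consider two decision problems. The constants $K_j$, the feeds and the goal $\tau$ are rational and are written in binary.

**Problem CPG1:** Given a system, a canonical feed $b$, species $S_r$ and $S_s$, and a goal $\tau$, decide whether $\hat x_r=\tau$ at the equilibrium for $b+\alpha A_s$, for some $\alpha\ge0$.

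**Problem CPGN:** Given a system, canonical stocks $b^1,\dots,b^n$, a species $S_r$ and a goal $\tau$, decide whether $\hat x_r=\tau$ for some blend.

#### 6.1 Evaluating Circuits

A *circuit* with $L$ gates is a sequence of lists $V_k=(v_k,1-v_k)$, $k=0,\dots,L$. Here $v_0=p\in(0,1)$, and each later $v_k$ is the product of a member of $V_i$ and a member of $V_j$, for some $i,j<k$.

**Lemma 6.1:** From a circuit one can construct, in polynomial time, a system with $13L+2$ species and formula coefficients at most 5, having the following property. For the blend $(p,1-p)$ of two of its species, all amounts are positive and a third species has mole fraction $5^{-L}v_L(p)$.

**Proof:** For gate $k$, split $V_i*V_j$ into the member equal to $v_k$ and the other three. Call these lists $T$ and $T'$; their totals are $v_k$ and $1-v_k$. Let $J_k=(2)+T*T+T'*T'$, a list of eleven members. Three applications of Lemma 3.2 give

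$$V_k+J_k\sim2V_i+2V_j .$$

Multiply by $5^{-k}$ and sum over $k\ge1$. The right side becomes $\sum_id_iV_i$, where $d_L=0$ and

$$d_i\le4\sum_{i<k\le L}5^{-k}<5^{-i}.$$

After adding $V_0$ to both sides and cancelling, we obtain

$$X=\sum_{k=0}^L(5^{-k}-d_k)V_k+\sum_{k=1}^L5^{-k}J_k\ \sim\ V_0 .$$

To obtain the formulas without factoring, treat the $2L+2$ members of the $V_k$ as separate symbols. As constructed, each member of $X$ is a rational constant times a monomial in these symbols, with exponents between $-1$ and $4$. The computation in Lemma 3.2 remains valid when $\chi$ denotes the exponent of a symbol.

The proof of Lemma 3.1 therefore applies with the symbols as the $u_i$ and with $N=1$. The two stocks are the species belonging to $(1-d_0)V_0$. □

#### 6.2 Goaling by a Different Species

**Theorem 6.2:** Problem CPG1 is NP-hard, even when all formula coefficients are at most 5. It remains NP-hard under the promise that the goal is either attained or missed by more than 2 percent for every $\alpha\ge 0$. There are also instances with $O(k)$ species and at least $2^k$ isolated solutions.

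**Proof:** In the system of Lemma 6.1, let $b$ consist of one mole of the first stock and nine of the second. Add $\alpha$ moles of the first. Then $p=(1+\alpha)/(10+\alpha)$ ranges over $[0.1,1)$.

The polynomial

$$h(v)=\big[(1-v^{16})(1-(1-v)^{16})\big]^{16}$$

requires 13 gates. It satisfies $h(0.1)=h(0.9)<0.04$ and $h(0.3)=h(0.7)>0.94$. Thus the image of each of the intervals $I_0=[0.1,0.3]$ and $I_1=[0.7,0.9]$ contains $[0.1,0.9]$.

Write $h^{(i)}$ for the $i$-th iterate. Choosing preimages successively, we find for each $\beta\in\{0,1\}^k$ a point $p_\beta$ with

$$h^{(i-1)}(p_\beta)\in I_{\beta_i}\quad(i=1,\dots,k),\qquad h^{(k)}(p_\beta)=\tfrac12 .$$

These points are distinct. Since $h^{(k)}$ is a nonconstant polynomial, the last assertion follows.

Now take an instance of 3-SAT with $k$ variables and $c\ge2$ clauses. We may assume that the assignment $\beta=0$ fails. We use the amplifying map

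$$g(v)=\big(1-(1-v)^2\big)^2,$$

as in Valiant [20]. It satisfies $g(v)\le0.9v$ on $[0,0.3]$ and $1-g(v)\le0.9(1-v)$ on $[0.7,1]$. Choose $m=O(\log c)$ with $0.9^m\le1/(100c)$. Give variable $i$ the value $y_i=g^{(m)}(h^{(i-1)}(p))$, and its negation the value $1-y_i$. The function

$$v_L=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell)\Big)$$

is computed by a circuit of polynomial size.

For any $p$, round the $y_i$ at $1/2$. If the rounded assignment fails a clause, the three literals of that clause are at most $1/2$, and so $v_L\le7/8$. For an unsatisfiable instance this holds for every $p$.

If $\beta$ is a satisfying assignment, then $v_L(p_\beta)\ge0.99$, whereas $v_L(p_0)\le7/8$. By continuity $v_L$ takes the value $0.9$. The goal $\tau=0.9\cdot5^{-L}$ completes the reduction. □

The species being goaled here is a trace species. The theorem shows why goaling by a different species resisted the convex treatment that works for a species added to itself.

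#### 6.3 Goaling by Several Stocks

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP.

**Theorem 6.3:** Problem CPGN is $\exists\mathbb R$-complete, even for binary systems. When real data are allowed, every real algebraic subset of $\Delta$ is the solution set of an instance with a binary system.

**Proof:** The second assertion follows from Theorem 5.1 with $f=1+Q$, where $Q$ is the sum of squares of the defining polynomials. Membership in $\exists\mathbb R$ follows from (2.2.1).

For hardness, we use a theorem of Abrahamsen, Adamaszek and Miltzow [1]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ have a solution in $[\frac12,2]^k$.

Put $n=2k$, substitute $z_i=\frac12+\frac{3k}2t_i$, and add the equations $t_i+t_{k+i}=1/k$. The sum of squares $Q(t)$ of all the equations has a zero in $\Delta$ if, and only if, the given equations are solvable.

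Use (4.2.1) with $\delta=1$ to write $Q$ as a quartic form in $p$. For a suitable integer $C$ of polynomial length, the form

$$f=Q+C\Big(\sum_i p_i\Big)^4$$

has positive coefficients.

Three rounds of the construction in Theorem 5.1 produce a table containing $f$. The first uses $X=Y=P$, and the second uses $X=Y=P^2$. The third takes both $X$ and $Y$ to be the list of terms of $f$. Each round joins polynomially many scaled copies of the preceding tables. The final table therefore has polynomial size and rational data of polynomial length.

After its total $\bar x$ is made constant, the goal $\tau=C/\bar x$ is met exactly at the zeros of $Q$. □

We have not determined whether binary systems give all positive Nash functions. Nor have we characterized the responses to three or more stocks when some of the stocks are not canonical.
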